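\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Vc}{\operatorname{Vec}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\y}{\mathfrak{y}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Random Phase Channels in a Fixed Aperture:\\
An $N\log N$ Transition for Equally Rough Gaussian Phases}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiantenna channel with entries $\exp(\ii\gamma\theta_{k,l})$ is studied
when the antennas fill two uniform linear arrays of fixed length. The phases
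are samples of a stationary Gaussian field with Kronecker correlation, rough of
the same index $\alpha\in(0,2)$ at both ends; exponential correlation is the
case $\alpha=1$. We determine how fast the angle diversity $\gamma$ must grow
with the size $N$ of the smaller array for the limiting spectrum to be that of
an i.i.d.\ channel. The necessary and sufficient condition is
$\gamma^{2/\alpha}\gg N\log N$, although the entries of a square channel
decorrelate as soon as $\gamma^{2/\alpha}\gg N$. At the threshold, the limit is
the free multiplicative convolution of the Marchenko--Pastur law with the law
of $S$-transform $e^{-tz}$, and the mutual information has a closed form. Below
it, with $\gamma\to\infty$, the power is carried by about
$\gamma^{2/\alpha}/\log\gamma$ modes, whose gains follow an explicit universal
law. An operator-valued limit at the threshold is obtained for channels made of
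independent square blocks.
\end{abstract}

\section{Introduction}

The performance of a large multiantenna system is governed by the singular
values of its channel matrix. For independent coefficients these are described
by the Marchenko--Pastur law, and the mutual information is proportional to the
number of antennas \cite{Telatar}. When antennas are added inside a bounded
region, independence is no longer a safe assumption. For this situation Diaz
and P\'erez-Abreu \cite{DPA} proposed a model in which all coefficients have
the same modulus,
\begin{equation}\label{Eq:Model}
A_{k,l}=\exp(\ii\gamma\theta_{k,l}),\qquad \theta=RXT.
\end{equation}
Here $X$ is a standard real Gaussian matrix, $R^2$ and $T^2$ are correlation
matrices, and $\gamma>0$ measures the angle diversity. They proved that, for a
fixed size and invertible $R$ and $T$, the entries become independent and
uniform on the circle as $\gamma\to\infty$. For $\gamma\to0$ they recovered the
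Kronecker model, on which they built an operator-valued equivalent.

The motivation for \eqref{Eq:Model} is that the antennas get closer as their
number grows. The correlation matrices then degenerate, and a larger $\gamma$
is needed to tell neighboring antennas apart. This leads to the question of the
present paper: \emph{how much angle diversity do $N$ antennas in a fixed
aperture need in order to behave as an i.i.d.\ channel, and what is the
spectrum when they have less?}

Two lines of work are close to this question. The first shows that a matrix
with nonlinear correlated entries can be replaced by a Gaussian or a linear
model. This is known for functions of an i.i.d.\ field \cite{BMP}, recently at
the level of the whole spectrum under exponential decay of dependence
\cite{BDM}, and for entrywise functions of orthogonally invariant matrices
\cite{SW}. Those results do not cover our setting, where the correlation
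extends over the whole matrix and the nonlinearity oscillates faster as $N$
grows. In fact, we will see that the Gaussian matrix with the same covariance
predicts the wrong threshold. The second line concerns unit-modulus matrices
with a bilinear phase, such as Vandermonde \cite{RD} and line-of-sight
\cite{DLP,OLT} matrices. A logarithm of the same origin as ours appears as a
loss in the second moment bound of \cite{OLT}. For rough phases the logarithm
turns out to be present in the spectrum itself. To our knowledge, the joint
limit of \eqref{Eq:Model} in a fixed aperture has not been analyzed before.

More precisely, let $A$ be $N\times M$ with $M\geq N$. We consider the
isotropic mutual information per receiving antenna at power $P>0$,
\[
I_N(P)=\frac1N\,\E\log\det\Big(\mathrm I_N+\frac PM AA^*\Big).
\]
We assume that the arrays are uniform and linear, that the phase correlation
has the same roughness index $\alpha\in(0,2)$ at both ends (Definition
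\ref{Def:Rough}), and that $N$ and $\gamma$ tend to infinity. We identify a
number $D\asymp\gamma^{2/\alpha}/\log\gamma$ such that the limiting spectrum
and $\lim I_N(P)$ depend only on the limits of $N/D$ and $N/M$, and we compute
both in all cases. The law that appears when $N/D\to t\in(0,\infty)$ involves
the measure with $S$-transform $e^{-tz}$. Sakuma and Yoshida \cite{SY} obtained
this measure as a limit of sums of long free products, and regarded it as a
free analogue of the lognormal law. Here it arises from a single matrix with no
product in its definition.

The argument has four steps.
\begin{enumerate}
\item Write each moment as a sum over antenna positions, parametrized by the
gaps between them.
\item Show that, in the dominant terms, each short gap $u$ at the receiver is
matched with a short gap $v$ at the transmitter such that
$uv\asymp\gamma^{-2/\alpha}$.
\item Order the matched pairs by the scale of $v$. This produces a saturated
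chain of noncrossing partitions.
\item Count the chains.
\end{enumerate}
The use of logarithmic scales is in the spirit of the Newton polyhedron method
\cite{Varchenko}, and the count in step 4 is due to Edelman \cite{Edelman}.

Section \ref{Sec:Model} sets up the model and states the main theorem. Section
\ref{Sec:MI} derives the mutual information, and Section \ref{Sec:Block} treats
block channels. Section \ref{Sec:Comparison} compares the model with its
Gaussian counterpart and with the case of two different indices. Appendix A
collects the known facts that we use. Appendix B proves the moment formula on
which everything rests, and Appendix C identifies the limits.

\section{The Phase Model in a Fixed Aperture and Its Limiting Spectrum}
\label{Sec:Model}

\subsection{Statistics of the phases}

\begin{definition}\label{Def:Rough}
A correlation function $\rho$ is \emph{rough of index} $\alpha\in(0,2)$ if
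$\rho(x)=\int_\R e^{\ii\omega x}f(\omega)\dif\omega$, where $f$ is an even,
continuous, strictly positive probability density such that
$|\omega|^{1+\alpha}f(\omega)$ has a finite positive limit as
$|\omega|\to\infty$.
\end{definition}

For such a function $f(\omega)\asymp(1+|\omega|)^{-1-\alpha}$, and dominated
convergence gives a constant $\kappa>0$ with
\begin{equation}\label{Eq:Kappa}
2(1-\rho(u))\sim\kappa|u|^\alpha,\qquad u\to0.
\end{equation}
Examples are $\rho(x)=\exp(-|x/\ell|^\alpha)$ and the Mat\'ern correlations of
smoothness $\alpha/2<1$.

Fix two correlation functions $\rho_R$ and $\rho_T$, rough of the same index
$\alpha$, with constants $\kappa_R$ and $\kappa_T$. Let $\theta$ be a centered
Gaussian field on $[0,1]^2$ with
$\E\,\theta(x,y)\theta(x',y')=\rho_R(x-x')\rho_T(y-y')$, and put
\[
A_{k,l}=\exp\big(\ii\gamma\,\theta(k/N,l/M)\big),\qquad
1\le k\le N,\quad 1\le l\le M.
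\]
This is \eqref{Eq:Model} with Toeplitz matrices $R^2$ and $T^2$. In all limits
$N\to\infty$, $M=M_N\geq N$ and $\gamma=\gamma_N\to\infty$. These are our
\emph{standing assumptions}. Define
\begin{equation}\label{Eq:D}
\Lambda=\Big(\frac{\kappa_R\kappa_T\gamma^2}{2}\Big)^{1/\alpha},\qquad
D=\frac{\Lambda}{4\,\Gamma(1+1/\alpha)\log\Lambda},\qquad
t_N=\frac ND,\qquad c_N=\frac NM.
\end{equation}

\subsection{The three regimes of the parameter $\gamma$}

Let $\MP_c$ be the Marchenko--Pastur law with mean $1$ and variance
$c\in[0,1]$, and let $\y_t$ be the law with $S$-transform $e^{-tz}$ (see
Appendix A). In particular $\MP_0=\y_0=\delta_1$. Let $\phi:(0,e)\to(0,\pi)$ be
the inverse of the decreasing bijection
$\phi\mapsto\frac{\sin\phi}{\phi}\,e^{\phi\cot\phi}$.

\begin{theorem}\label{Thm:Main}
Under the standing assumptions, suppose that $c_N\to c$ and
$t_N\to t\in[0,\infty]$. Let $F_N$ be the empirical eigenvalue distribution of
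$AA^*/M$. The following limits hold weakly, in probability.

i) If $t<\infty$, then $F_N\Rightarrow\MP_c\boxtimes\y_t$. The $p$th moment of
this law is the coefficient
\begin{equation}\label{Eq:Moments}
\frac1p\,[z^{p-1}]\big((1+z)(1+cz)e^{tz}\big)^p .
\end{equation}

ii) If $t=\infty$, then $F_N\Rightarrow\delta_0$. Moreover, the eigenvalues
$\lambda_1,\ldots,\lambda_N$ of $\frac{D}{NM}AA^*$ satisfy
\[
\nu_N:=\frac1D\sum_{k=1}^N\lambda_k\,\delta_{\lambda_k}\ \Rightarrow\
\nu:=\frac{\phi(x)}{\pi}\,1_{(0,e)}(x)\dif x .
\]
\end{theorem}

\begin{proof}
The moments are computed in Appendix B and identified in Appendix C.
\end{proof}

The law in i) has mean $1$ and variance $c+t$. Passing to subsequences, we
obtain the answer to the first part of our question:
\begin{equation}\label{Eq:Threshold}
F_N\Rightarrow\MP_c\quad\Longleftrightarrow\quad t_N\to0
\quad\Longleftrightarrow\quad\frac{\gamma^{2/\alpha}}{N\log N}\to\infty .
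\end{equation}

The probability measure $\nu_N$ describes how the received power is shared
among the eigenmodes. Part ii) shows that, for $0<x<e$,
\[
\frac1D\,\#\{k:\lambda_k>x\}\to\int_x^e\frac{\phi(s)}{\pi s}\dif s
\qquad\text{in probability},
\]
and that no power escapes to other scales. In this sense $D$ is the number of
degrees of freedom of the aperture. Once $N\gg D$, further antennas increase
the gain of the modes but not their number.

\begin{remark}
The correlation functions enter only through $D$. The limit laws themselves do
not depend on $\rho_R$, $\rho_T$ or $\alpha$. The theorem gives no rate of
convergence, and it does not cover differentiable phase fields.
\end{remark}

\section{Mutual Information Across the Transition}
\label{Sec:MI}

\begin{theorem}\label{Thm:MI}
In the setting of Theorem \ref{Thm:Main}, fix $P>0$. If $t=\infty$, then
$I_N(P)\to0$. If $t<\infty$, then $I_N(P)$ converges to
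\begin{equation}\label{Eq:MI}
I_\infty(P,t)=\frac{t\eta^2}{2}-\eta-\log(1-\eta)-\frac1c\log(1-c\eta),
\end{equation}
where $\eta$ is the unique solution in $(0,1)$ of
\begin{equation}\label{Eq:Eta}
\eta\,e^{t\eta}=P(1-\eta)(1-c\eta).
\end{equation}
For $c=0$, the expression $-c^{-1}\log(1-c\eta)$ is read as $\eta$. Moreover,
$\partial I_\infty/\partial t=-\eta^2/2$.
\end{theorem}

\begin{proof}
This is deduced from Theorem \ref{Thm:Main} in Appendix C.
\end{proof}

Thus, within the critical window, more angle diversity is strictly better at
every power. Since $\eta$ increases to $1$ with $P$, the loss
$I_\infty(P,0)-I_\infty(P,t)$ relative to the i.i.d.\ channel increases to
$t/2$ nats per antenna as $P\to\infty$.

\subsection{Example}

Take $M=N$ and $\rho_R(x)=\rho_T(x)=e^{-|x|/\ell}$. Then $\alpha=1$,
$\Lambda=2\gamma^2/\ell^2$ and
\[
D\sim\frac{\gamma^2}{4\ell^2\log\gamma}.
\]
If $\gamma^2=sN\log N$, then $t=2\ell^2/s$, and the first three limiting
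moments are $1$, $2+t$ and $5+6t+\frac32t^2$. For $\ell=s=1$ and $P=10$,
formula \eqref{Eq:MI} gives about $1.46$ nats per antenna, against $1.89$ for
independent entries.

\section{Channels with Independent Blocks}
\label{Sec:Block}

In \cite{DPA}, the matrix $A$ is one block of a larger channel, obtained by
splitting each antenna of an $n_R\times n_T$ system into $N$ nearby ones. Fix
complex gains $g_{i,j}$, let $A^{(i,j)}$ be independent copies of $A$, and set
$H_N=(g_{i,j}A^{(i,j)})_{i\le n_R,\,j\le n_T}$.

\begin{theorem}\label{Thm:Block}
Under the standing assumptions, let $M=N$ and $t_N\to t<\infty$. Then the
empirical eigenvalue distribution of $H_NH_N^*/N$ converges weakly in
probability to the distribution of $\mathbf{HH}^*$, where
\[
\mathbf H=\big(g_{i,j}\,b_{i,j}^{1/2}\,x_{i,j}\big)_{i,j}.
\]
Here the $x_{i,j}$ are standard circular elements, the $b_{i,j}$ are positive
elements with law $\y_t$, and all these elements are $*$-free.
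\end{theorem}

\begin{proof}
The mixed moments of the blocks are identified in Appendix C.
\end{proof}

\begin{remark}
Each block is a circular element multiplied by a correlation operator, as in
the small $\gamma$ model of \cite{DPA}. In the present regime, however, the law
of that operator is universal, and the operators of two blocks are free even
when the blocks share the same receiving antennas.
\end{remark}

\section{Comparison With Related Models}
\label{Sec:Comparison}

We first show that the transition cannot be detected from the covariance of the
channel.

\begin{proposition}\label{Prop:Gauss}
Under the standing assumptions, let $M=N$ and $\gamma^{2/\alpha}/N\to\infty$.
Then, in operator norm,
\[
\E\Vc(A)\Vc(A)^*-\mathrm I_{N^2}\to0,\qquad \E\Vc(A)\Vc(A)^\top\to0 .
\]
If $Z$ is the Gaussian matrix whose real and imaginary parts have the same
means and covariances as those of $A$, then the eigenvalue distribution of
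$ZZ^*/N$ converges in probability to $\MP_1$.
\end{proposition}

\begin{proof}
Consider two entries whose positions differ by $(u,v)$. The corresponding
entries of the two second moment matrices are
$\exp(-\gamma^2(1\mp\rho_R(u)\rho_T(v)))$. Since $|\rho_R|,|\rho_T|<1$ away
from the origin, \eqref{Eq:Kappa} gives $c_1>0$ such that, on $[-1,1]^2$,
\[
1-\rho_R(u)\rho_T(v)\ge c_1(|u|^\alpha+|v|^\alpha),\qquad
1+\rho_R(u)\rho_T(v)\ge c_1 .
\]
The off-diagonal row sums of the first matrix are therefore at most
$\sum_{(k,l)\neq(0,0)}\exp(-c_1\gamma^2N^{-\alpha}(|k|^\alpha+|l|^\alpha))$,
and the row sums of the second are at most $N^2e^{-c_1\gamma^2}$. Both bounds
tend to $0$, and so does $\|\E\Vc(A)\|=Ne^{-\gamma^2/2}$. Taking the square
root of the real covariance matrix, we can couple $Z$ with a standard complex
Gaussian matrix $Z_0$ so that $\E\Tr(Z-Z_0)(Z-Z_0)^*=o(N^2)$. The last claim
follows from \eqref{Eq:Mirsky} and the Marchenko--Pastur theorem.
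\end{proof}

Hence, in the window $N\ll\gamma^{2/\alpha}\ll N\log N$, the Gaussian model
predicts the spectrum of an i.i.d.\ channel, while the true mutual information
per antenna tends to zero.

The logarithm is present because all scales on the hyperbola $uv=1/\Lambda$
contribute equally. It disappears when the two indices differ.

\begin{proposition}\label{Prop:Unequal}
Let $M=N$, and let $\rho_R$ and $\rho_T$ be rough of indices
$\alpha_R\neq\alpha_T$. Put $\bar\alpha=\max(\alpha_R,\alpha_T)$. Then
$F_N\Rightarrow\MP_1$ in probability if and only if
$\gamma^{2/\bar\alpha}/N\to\infty$.
\end{proposition}

\begin{proof}
The argument is given at the end of Appendix C.
\end{proof}

\appendix

\section{Prerequisites}

\subsection{Notation}

\begin{description}
\item $[q]$: the set $\{1,\ldots,q\}$;
\item $|\pi|$: the number of blocks of a partition $\pi$ of $[q]$;
\item $V_\pi$: the space of functions $[q]\to\R$ that are constant on the
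blocks of $\pi$;
\item $\pi\lessdot\pi'$: the partition $\pi'$ is obtained from $\pi$ by merging
two blocks;
\item $NC(p)$: the lattice of noncrossing partitions of $[p]$, with minimum
$0_p$, maximum $1_p$ and rank function $p-|\pi|$;
\item $C,c_0,c_1$: positive constants that do not depend on $N$, $M$ or
$\gamma$.
\end{description}

We use the following standard inequality for the ordered singular values of two
matrices of the same size \cite[Appendix A]{BS}:
\begin{equation}\label{Eq:Mirsky}
\sum_k(s_k(B)-s_k(B'))^2\le\Tr(B-B')(B-B')^* .
\end{equation}

\subsection{Noncrossing Partitions and Free Probability}

Unless another source is named, the facts below are in \cite{NS}.

\medskip\noindent\textbf{(F1)} Identify $\sigma\in NC(p)$ with the permutation
that runs through each block in increasing cyclic order, and let
$\tau=(1\,2\cdots p)$. The Kreweras complement $K\sigma=\sigma^{-1}\tau$ is an
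anti-automorphism of $NC(p)$, and $|\sigma|+|K\sigma|=p+1$. The map
$\sigma'\mapsto\sigma^{-1}\sigma'$ is an order isomorphism from $[\sigma,1_p]$
onto $[0_p,K\sigma]$; see also \cite{Biane}.

\medskip\noindent\textbf{(F2)} Consider a closed walk
$x_1,y_1,x_2,\ldots,x_p,y_p,x_1$ in a bipartite graph, and let $\pi$ and
$\sigma$ record the coincidences among the $x_i$ and among the $y_i$. The walk
traces a tree, using each edge once in each direction, if and only if
$\pi\in NC(p)$ and $\sigma=K\pi$. This is the correspondence between plane
trees and noncrossing partitions behind the moment proof of the
Marchenko--Pastur theorem.

\medskip\noindent\textbf{(F3)} (Edelman \cite{Edelman}.) Let
$d_0+\cdots+d_{r+1}=p-1$ with integers $d_i\ge0$. The number of sequences
$0_p\le\sigma_0\le\cdots\le\sigma_r\le1_p$ in $NC(p)$ with successive rank
increments $d_0,\ldots,d_{r+1}$ is $\frac1p\prod_i\binom p{d_i}$. In particular
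$NC(p)$ has $p^{p-2}$ maximal chains.

\medskip\noindent\textbf{(F4)} Let $\varphi$ be a tracial state with free
cumulants $\mathrm k_\sigma$, so that
$\varphi_\sigma=\sum_{\chi\le\sigma}\mathrm k_\chi$. Mixed cumulants of free
elements vanish. If $\{a_i\}$ is free from $\{d_i\}$, then
\[
\varphi(a_1d_1\cdots a_pd_p)=\sum_{\sigma\in NC(p)}
\mathrm k_\sigma[a_1,\ldots,a_p]\,\varphi_{K\sigma}[d_1,\ldots,d_p].
\]
For $*$-free standard circular elements, the cumulant
$\mathrm k_m(x_{i_1}x_{j_1}^*,\ldots,x_{i_m}x_{j_m}^*)$ is $1$ if
$j_1=i_2,\ldots,j_m=i_1$, and $0$ otherwise.

\medskip\noindent\textbf{(F5)} For a compactly supported law $\mu\ne\delta_0$
on $[0,\infty)$, put $\psi(z)=\int\frac{zx}{1-zx}\,\mu(\mathrm dx)$ and
$S_\mu(z)=\frac{1+z}{z}\psi^{-1}(z)$. Then
$S_{\mu\boxtimes\mu'}=S_\mu S_{\mu'}$ and $S_{\MP_c}(z)=1/(1+cz)$. For $t>0$
there is a law $\y_t$ on $[0,\infty)$ with $S$-transform $e^{-tz}$, and its
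free cumulants are $(tm)^{m-1}/m!$ \cite[Theorems 3.3 and 4.1]{SY}. They grow
at most exponentially, so $\y_t$ has compact support.

\section{The Moment Formula}

Let $(A_j)_{j\in\mathcal J}$ be finitely many independent copies of $A$. We
call the indices $j$ \emph{colors}. A \emph{word} $W$ of length $p$ is a pair
of maps $j^+,j^-:[p]\to\mathcal J$, and
\[
m(W)=\frac1{NM^p}\Tr\big(A_{j^+(1)}A_{j^-(1)}^*\cdots
A_{j^+(p)}A_{j^-(p)}^*\big).
\]
Call $\sigma\in NC(p)$ \emph{admissible} if $j^-=j^+\circ\sigma$. Define
\begin{equation}\label{Eq:ChainSum}
\mathcal M(W;t,c)=\sum_{r=0}^{p-1}\frac{t^r}{r!}
\sum_{\sigma_0\lessdot\cdots\lessdot\sigma_r}c^{\,p-|\sigma_0|},
\end{equation}
where the inner sum runs over chains of admissible partitions and $0^0=1$.

\begin{proposition}\label{Prop:Moments}
Under the standing assumptions, for words $W_1,\ldots,W_n$ of total length $q$,
\[
\E\prod_{i=1}^n m(W_i)=\prod_{i=1}^n\mathcal M(W_i;t_N,c_N)
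+o\big((1+t_N)^{q-n}\big).
\]
\end{proposition}

The conjugate of $m(W)$ is again of the form $m(W')$. The cases $n=1,2$
therefore give, for a word of length $p$,
\begin{equation}\label{Eq:L2}
(1+t_N)^{1-p}\big(m(W)-\mathcal M(W;t_N,c_N)\big)\to0\qquad\text{in }L^2 .
\end{equation}

\subsection{Three Lemmas}

For $\rho$ as in Definition \ref{Def:Rough}, let
$e_x(\omega)=e^{\ii\omega x}$, regarded as a vector of $L^2(f)$. Then
$\langle e_x,e_{x'}\rangle=\rho(x-x')$. Part a) of the first lemma is a form of
local nondeterminism, and its proof is the usual Fourier argument; compare
\cite{Pitt}.

\begin{lemma}\label{Lem:Increments}
a) If $0\le x<x+u\le1$, there is a linear functional $L$ on $L^2(f)$ with
$\|L\|\le Cu^{-\alpha/2}$ such that $L(e_s)=0$ for $s\in[0,x]$ and $L(e_s)=1$
for $s\in[x+u,1]$.

b) Let $\Delta=e_{x+u}-e_x$ and
$\tilde\Delta=e_{\tilde x+\tilde u}-e_{\tilde x}$, with $0<u\le\tilde u$ and
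all points in $[0,1]$. Then
$\langle\Delta,\tilde\Delta\rangle=o(\|\Delta\|\,\|\tilde\Delta\|)$ uniformly
as $u/\tilde u\to0$.
\end{lemma}

\begin{proof}
a) Fix a smooth probability density $b$ supported in $[0,1]$. Let $\Psi$ be the
function supported in $[x,2]$ with derivative $u^{-1}b((s-x)/u)-b(s-1)$. It
equals $1$ on $[x+u,1]$. Its Fourier transform is bounded by $2$ and by
$C|\omega|^{-1}(1+u|\omega|)^{-2}$. The functional
$L(h)=\frac1{2\pi}\int\widehat\Psi h\dif\omega$ satisfies $L(e_s)=\Psi(s)$, and
\[
\|L\|^2\le\int\frac{|\widehat\Psi|^2}{f}\dif\omega
\le C+C\int_1^\infty\frac{\omega^{\alpha-1}}{(1+u\omega)^4}\dif\omega
\le Cu^{-\alpha}.
\]

b) By a), $\|\Delta\|^2\ge c_1u^\alpha$ and
$\|\tilde\Delta\|^2\ge c_1\tilde u^\alpha$. Put $\omega_0=(u\tilde u)^{-1/2}$.
Since $|\Delta(\omega)|\le u|\omega|$ and $|\tilde\Delta(\omega)|\le2$,
\[
\|\Delta1_{|\omega|\le\omega_0}\|^2\le Cu^\alpha(u/\tilde u)^{1-\alpha/2},
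\qquad
\|\tilde\Delta1_{|\omega|>\omega_0}\|^2\le
C\tilde u^\alpha(u/\tilde u)^{\alpha/2}.
\]
Split the inner product at $|\omega|=\omega_0$ and apply the Cauchy--Schwarz
inequality to each part.
\end{proof}

The second lemma describes one matched pair of gaps and is the source of the
logarithm.

\begin{lemma}\label{Lem:Pair}
Let $u$ and $v$ be independent and uniform on $\{1/N,\ldots,1\}$ and
$\{1/M,\ldots,1\}$. Put
\[
z=\Lambda uv,\qquad s=\frac{\log(1/v)}{\log\Lambda},\qquad
\Phi(z)=e^{-c_0z^\alpha}.
\]
Then $\E\Phi(z)\le C\Lambda^{-1}\log\Lambda$ for large $\Lambda$. If
$\limsup\log\Lambda/\log N\le1$, then for every bounded continuous function
$\Psi$,
\[
\frac{\Lambda}{\log\Lambda}\,\E\big(\Psi(s,z)\Phi(z)\big)\to
\int_0^1\!\!\int_0^\infty\Psi(s,z)\Phi(z)\dif z\dif s .
\]
\end{lemma}

\begin{proof}
Write $u=\lceil NU\rceil/N$ and $v=\lceil MV\rceil/M$, with $U,V$ independent
and uniform on $(0,1)$. Define $(s',z')$ from $(U,V)$ by the same formulas.
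This pair has constant density $\Lambda^{-1}\log\Lambda$ on
$\{s'>0,\ 0<z'<\Lambda^{1-s'}\}$. Hence
\[
\frac{\Lambda}{\log\Lambda}\,\E\Phi(z')
=\int_0^\Lambda\Phi(z)\Big(1-\frac{\log z}{\log\Lambda}\Big)\dif z
\to\int_0^\infty\Phi(z)\dif z .
\]
Since $\Phi(z)\le\Phi(z')$, the first claim follows.

Now let $B=[\varepsilon,1-\varepsilon]\times[\varepsilon,1/\varepsilon]$. On
the event $(s',z')\in B$, both $NU$ and $MV$ are at least
$\varepsilon N\Lambda^{\varepsilon-1}$, which tends to infinity. So
$(s,z)-(s',z')\to0$ uniformly there, and this event contributes
$\int_B\Psi\Phi+o(1)$. By the last display, its complement contributes at most
$\|\Psi\|_\infty(\int_0^\infty\Phi-\int_B\Phi)+o(1)$ in absolute value. Let
$\varepsilon\to0$.
\end{proof}

For the third lemma, concatenate $W_1,\ldots,W_n$ into maps
$j^\pm:[q]\to\mathcal J$. Let $\tau$ be the permutation of $[q]$ whose $n$
cycles run through the individual words. Let $NC(\tau)$ be the product of the
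$n$ lattices of noncrossing partitions, with $K$ and admissibility defined
factor by factor. On $\R^q\times\R^q$ consider the bilinear forms
\[
\beta_j(F,G)=\sum_{i=1}^q
\big(1_{j^+(i)=j}\,F(i)-1_{j^-(i)=j}\,F(\tau i)\big)G(i),
\]
and their sum $\beta(F,G)=\sum_i(F(i)-F(\tau i))G(i)$. The form $\beta$ has
rank $q-n$, and it vanishes if either argument is constant.

Two partitions $\pi,\sigma$ of $[q]$ define $n$ closed walks on their blocks.
Step $i^+$ has color $j^+(i)$ and goes from the $\pi$-block of $i$ to the
$\sigma$-block of $i$. Step $i^-$ has color $j^-(i)$ and goes from there to the
$\pi$-block of $\tau i$. For blocks $S\in\pi$ and $S'\in\sigma$, the number
$\beta_j(1_S,1_{S'})$ counts the steps of color $j$ from $S$ to $S'$, minus
those from $S'$ to $S$. Call $(\pi,\sigma)$ \emph{balanced} if every $\beta_j$
vanishes on $V_\pi\times V_\sigma$.

\begin{lemma}\label{Lem:Tree}
The balanced pairs with $|\pi|+|\sigma|=q+n$ are exactly the pairs
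$(K^{-1}\sigma,\sigma)$ with $\sigma\in NC(\tau)$ admissible. For such a pair
there is at most one step in each direction between any two blocks.
\end{lemma}

\begin{proof}
In a balanced pair every edge is used in both directions. So the underlying
simple graph has at most $q$ edges, and it has at most $n$ components. It has
$q+n$ vertices exactly when the walks trace $n$ disjoint trees and use each
edge once in each direction. By (F2) this means that $\pi\in NC(\tau)$ and
$\sigma=K\pi$. In a tree, a walk that leaves a vertex by step $i^-$ next
returns to it along the same edge, and that return is step $\sigma(i)^+$. Hence
the colors are balanced if and only if $j^-=j^+\circ\sigma$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:Moments}}

\noindent\textit{Step 1: gaps.} Let $e_x$ and $e_y'$ be the vectors associated
with $\rho_R$ and $\rho_T$. Expanding the traces and taking the Gaussian
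expectation gives
\[
\E\prod_i m(W_i)=\frac1{N^nM^q}\sum_{x,y}e^{-\gamma^2Q/2},\qquad
Q=\sum_{j\in\mathcal J}\|\xi_j\|^2,
\]
where $x\in\{1/N,\ldots,1\}^q$, $y\in\{1/M,\ldots,1\}^q$ and
\[
\xi_j=\sum_{i=1}^q\big(1_{j^+(i)=j}\,e_{x_i}-1_{j^-(i)=j}\,e_{x_{\tau i}}\big)
\otimes e'_{y_i}.
\]

The \emph{pattern} of $(x,y)$ is the pair of ordered partitions
$\Pi=(S_0,\ldots,S_a)$ and $\Sigma=(S_0',\ldots,S_b')$ formed by the level sets
of $x$ and of $y$, listed from left to right. Given the pattern, $x$ is
determined by its \emph{gaps} $u_0,\ldots,u_a\in\{1/N,\ldots,1\}$: it equals
$u_0+\cdots+u_g$ on $S_g$. The only constraint is $\sum u_g\le1$. Define
$v_0,\ldots,v_b$ likewise. The contribution of the pattern is
\begin{equation}\label{Eq:Pattern}
c_N^{\,q-b-1}N^rY,\qquad r=a+b+2-q-n,\qquad
Y=\E\big(1_{\sum u_g\le1}1_{\sum v_h\le1}\,e^{-\gamma^2Q/2}\big),
\end{equation}
where the gaps are now independent and uniform on their grids. The number of
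patterns depends only on $q$.

Let $F_g$ be the indicator of $S_g\cup\cdots\cup S_a$. Put $\Delta_0=e_{u_0}$,
and for $g\ge1$ let $\Delta_g$ be the increment of $x\mapsto e_x$ across gap
$g$. Then $e_{x_i}=\sum_gF_g(i)\Delta_g$. Define $G_h$ and $\Delta_h'$ in the
same way from $\Sigma$. We obtain
\begin{equation}\label{Eq:Xi}
\xi_j=\sum_{g=0}^a\sum_{h=0}^b w^j_{g,h}\,\Delta_g\otimes\Delta_h',\qquad
w^j_{g,h}=\beta_j(F_g,G_h)\in\mathbb Z .
\end{equation}
Lemma \ref{Lem:Increments}a) provides functionals with $L_g(e_{x_i})=F_g(i)$
and $L_h'(e'_{y_i})=G_h(i)$. Thus $(L_g\otimes L_h')(\xi_j)=w^j_{g,h}$, while
$\|L_g\otimes L_h'\|\le C(u_gv_h)^{-\alpha/2}$. Consequently
\begin{equation}\label{Eq:Lower}
w^j_{g,h}\ne0\ \text{ for some }j\quad\Longrightarrow\quad
\gamma^2Q/2\ge c_1(\Lambda u_gv_h)^\alpha .
\end{equation}

\medskip\noindent\textit{Step 2: matchings.} The matrix $w=\sum_jw^j$
represents $\beta$ on $V_\Pi\times V_\Sigma$, and its row $0$ and column $0$
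vanish. The two subspaces have codimensions $q-a-1$ and $q-b-1$. So the rank
$r'$ of $w$ satisfies
\[
r=(q-n)-(q-a-1)-(q-b-1)\le r'\le q-n .
\]
From a nonzero $r'\times r'$ minor, choose a \emph{matching}: positions
$(g_k,h_k)$, $1\le k\le r'$, in distinct rows and columns, at which $w\ne0$.
Put $z_k=\Lambda u_{g_k}v_{h_k}$. By \eqref{Eq:Lower}, with $c_0=c_1/q$,
\begin{equation}\label{Eq:Domination}
e^{-\gamma^2Q/2}\le\prod_{k=1}^{r'}\Phi(z_k).
\end{equation}
The $z_k$ are independent, so Lemma \ref{Lem:Pair} gives $Y\le CD^{-r'}$. The
contribution of the pattern is then at most $Ct_N^{r'}N^{r-r'}$. If $r'>r$,
this is $O((1+t_N)^{q-n}/N)$, which is negligible.

For a pattern with $r\ge0$, define a \emph{scheme} to be a sequence
$(g_k,h_k)_{k=1}^r$ of positions, in distinct rows and columns other than row
$0$ and column $0$, such that
\begin{equation}\label{Eq:Scheme}
\text{every }w^j\text{ is supported in }\{(g_k,h_l):l\le k\}.
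\end{equation}
If a scheme exists, then $w$ is supported in a triangular $r\times r$
submatrix. Since $r'\ge r$, it follows that $r'=r$, that the diagonal entries
$w_{g_k,h_k}$ are nonzero, and that they form the only matching of size $r$.
So the discarded patterns have no schemes, and the schemes of any other pattern
are orderings of the matching chosen above.

By passing to subsequences, we may assume that $\log\Lambda/\log N$ has a limit
in $[0,\infty]$. If the limit exceeds $1$, then $t_N\to0$. In that case the
patterns with $r\geq1$ and the terms of \eqref{Eq:ChainSum} with $r\ge1$ all
tend to zero, and Step 4 is needed only for $r=0$, where it does not use Lemma
\ref{Lem:Pair}. We may therefore use the second part of that lemma below.

\medskip\noindent\textit{Step 3: schemes and chains.} To \emph{close} a gap
$g\ge1$ is to merge the two blocks on its sides. The vectors $F_g$ of the gaps
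left open, including $g=0$, form a basis of the space $V_\pi$ of the resulting
partition $\pi$. Take any sequence $(g_k,h_k)_{k=1}^r$ in distinct nonzero rows
and columns. For $0\le m\le r$, obtain $\sigma_m$ from $\Sigma$ by closing
$h_1,\ldots,h_m$, and obtain $\pi_m$ from $\Pi$ by closing
$g_{m+1},\ldots,g_r$. Then
\[
|\pi_m|+|\sigma_m|=a+b+2-r=q+n .
\]
The gaps $g_k$ and $h_l$ are both open at stage $m$ if and only if
$k\le m<l$. If $g$ or $h$ does not occur in the sequence, then $g$ and $h$ are
both open at stage $0$ or at stage $r$. Hence \eqref{Eq:Scheme} holds if and
only if all the pairs $(\pi_m,\sigma_m)$ are balanced. By Lemma \ref{Lem:Tree},
this says that $\sigma_0\lessdot\cdots\lessdot\sigma_r$ is an admissible chain
in $NC(\tau)$ and that $\pi_m=K^{-1}\sigma_m$.

Conversely, fix such a chain. To recover $\Sigma$ and the $h_k$, we must order
the blocks of $\sigma_0$ so that every block of every $\sigma_m$ is a union of
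consecutive ones. This amounts to ordering the blocks of $\sigma_r$ and
choosing, for each of the $r$ mergers, which part lies on the left. The same
applies to $\pi_r\lessdot\cdots\lessdot\pi_0$. Therefore each admissible chain
comes from exactly
\begin{equation}\label{Eq:Count}
2^r|\pi_0|!\cdot2^r|\sigma_r|!=4^r(a+1-r)!\,(b+1-r)!
\end{equation}
pairs consisting of a pattern and a scheme.

We also need that every scheme satisfies
\begin{equation}\label{Eq:Unit}
\sum_j\big(w^j_{g_k,h_k}\big)^2=1,\qquad 1\le k\le r .
\end{equation}
Let $S$ be the block of $\pi_k$ immediately to the right of $g_k$, and let $S'$
be the block of $\sigma_{k-1}$ immediately to the right of $h_k$. Among the
pairs of gaps open in $\pi_k$ and $\sigma_{k-1}$, condition \eqref{Eq:Scheme}
allows a nonzero entry only at $(g_k,h_k)$. So
$w^j_{g_k,h_k}=\beta_j(1_S,1_{S'})$. Since $S'$ lies in a block of $\sigma_k$,
Lemma \ref{Lem:Tree} shows that there is at most one step in each direction
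between $S$ and $S'$. As $w_{g_k,h_k}\ne0$, there is exactly one step in all.
This proves \eqref{Eq:Unit}.

\medskip\noindent\textit{Step 4: separation of scales.} Fix a pattern with
$r'=r$, together with its matching. Call the unmatched gaps \emph{free}, and
put $s_k=\log(1/v_{h_k})/\log\Lambda$. Let $\widetilde\E$ denote expectation
under the law of the gaps reweighted by $\prod_k\Phi(z_k)$ and normalized. With
$\zeta=\int_0^\infty\Phi$, Lemma \ref{Lem:Pair} gives
\[
Y=(1+o(1))\Big(\frac{\zeta\log\Lambda}{\Lambda}\Big)^r\,\widetilde\E\,\Theta,
\qquad
\Theta=1_{\sum u_g\le1}1_{\sum v_h\le1}\,
\frac{e^{-\gamma^2Q/2}}{\prod_k\Phi(z_k)} .
\]
By \eqref{Eq:Domination}, $0\le\Theta\le1$. Under the new law, the free gaps,
the $s_k$ and the $z_k$ converge jointly in distribution to independent
variables. The first two kinds are uniform on $(0,1)$, and the $z_k$ have
density $\Phi/\zeta$. By Skorokhod's representation we may assume that the
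convergence is almost sure. The limits of the $s_k$ are distinct. Relabel the
matching so that they decrease; each of the $r!$ orderings has probability
$1/r!$, independently of the other limiting variables.

We have $v_{h_k}=\Lambda^{-s_k}$ and $u_{g_k}=z_k\Lambda^{s_k-1}$, so all
matched gaps tend to $0$. If $g$ or $h$ is free, then
$\Lambda u_gv_h\to\infty$. Also
\[
\Lambda u_{g_k}v_{h_l}=z_k\Lambda^{s_k-s_l}\to
\begin{cases}\infty,&l>k,\\ 0,&l<k.\end{cases}
\]
If the ordering is not a scheme, \eqref{Eq:Lower} therefore forces
$\Theta\to0$.

Suppose that it is a scheme. By \eqref{Eq:Kappa} and \eqref{Eq:D},
\[
\frac{\gamma^2}2\,\|\Delta_{g_k}\otimes\Delta'_{h_l}\|^2\sim
(\Lambda u_{g_k}v_{h_l})^\alpha .
\]
So the terms of \eqref{Eq:Xi} with $l<k$ are negligible. The diagonal terms are
asymptotically orthogonal by Lemma \ref{Lem:Increments}b), because
$v_{h_l}/v_{h_k}\to0$ for $l<k$. With \eqref{Eq:Unit} we conclude that
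\[
\gamma^2Q/2-\sum_{k=1}^rz_k^\alpha\to0 .
\]
In the limit, the two indicators in $\Theta$ involve only the $a+1-r$ and
$b+1-r$ free gaps, so their expectations tend to $1/(a+1-r)!$ and $1/(b+1-r)!$.
Finally, $\int_0^\infty e^{-z^\alpha}\dif z=\Gamma(1+1/\alpha)$. Bounded
convergence and the definition of $D$ now yield
\[
(4D)^rY\to\frac{\text{number of schemes of the pattern}}
{r!\,(a+1-r)!\,(b+1-r)!}.
\]

Insert this in \eqref{Eq:Pattern} and sum over patterns. By \eqref{Eq:Count},
each admissible chain $\sigma_0\lessdot\cdots\lessdot\sigma_r$ in $NC(\tau)$
contributes $c_N^{\,q-|\sigma_0|}t_N^r/r!$, and the total error is
$o((1+t_N)^{q-n})$. A saturated chain in the product $NC(\tau)$ is a shuffle of
saturated chains in the factors. For lengths $r_1,\ldots,r_n$ there are
$r!/(r_1!\cdots r_n!)$ shuffles. Hence the sum factorizes as
$\prod_i\mathcal M(W_i;t_N,c_N)$. \qed

\section{Identification of the Limits}

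We use repeatedly the fact that convergence in probability of all moments, to
those of a compactly supported law, implies weak convergence in probability.

\medskip\noindent\textit{Proof of Theorem \ref{Thm:Main}.} With a single color,
every partition is admissible and $m(W)$ is the $p$th moment $m_p$ of $F_N$.
By (F3), with rank increments $(d,1,\ldots,1,d')$,
\[
\mathcal M(W;t,c)=\frac1p\sum_{d+r+d'=p-1}c^d\binom pd\frac{(pt)^r}{r!}
\binom p{d'},
\]
which is \eqref{Eq:Moments}. By Lagrange inversion, the generating function
$\psi$ of these numbers satisfies
\begin{equation}\label{Eq:Psi}
\psi(z)=z\,(1+\psi(z))(1+c\psi(z))\,e^{t\psi(z)} .
\end{equation}
The corresponding $S$-transform is $e^{-tz}/(1+cz)$. By (F5), the numbers
\eqref{Eq:Moments} are the moments of $\MP_c\boxtimes\y_t$. Part i) now follows
from \eqref{Eq:L2}.

If $t_N\to\infty$, then \eqref{Eq:L2} retains only the term $r=p-1$:
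\[
\int x^{p-1}\,\nu_N(\mathrm dx)=t_N^{1-p}m_p\to\frac{p^{p-1}}{p!}
\qquad\text{in }L^2 .
\]
These limits are the moments of $\nu$, as in \cite[Section 4]{SY}. To check
this directly, write $x(\phi)=\frac{\sin\phi}\phi e^{\phi\cot\phi}$ and
evaluate $p^p/p!=\frac1{2\pi\ii}\int e^{pz}z^{-p-1}\dif z$ on the Hankel
contour $z=\phi\cot\phi+\ii\phi$, $|\phi|<\pi$. There $e^z/z=x(|\phi|)$ and
$\mathrm dz/z=\mathrm d\log|z|+\ii\dif\phi$. The first part integrates to zero
by symmetry, so $\frac1\pi\int_0^\pi x(\phi)^p\dif\phi=p^p/p!$. Integration by
parts gives $\int x^{p-1}\,\nu(\mathrm dx)=p^{p-1}/p!$. Thus
$\nu_N\Rightarrow\nu$.

Finally,
\begin{equation}\label{Eq:Collapse}
\int\log(1+Px)\,F_N(\mathrm dx)
=\int\frac{\log(1+Pt_Nx)}{t_Nx}\,\nu_N(\mathrm dx).
\end{equation}
The integrand on the right is at most $P$ and tends to $0$ uniformly on each
interval $[\varepsilon,\infty)$. Since $\nu$ has no atom at $0$, the quantity
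\eqref{Eq:Collapse} tends to $0$ in probability. Hence
$F_N\Rightarrow\delta_0$. \qed

\medskip\noindent\textit{Proof of Theorem \ref{Thm:MI}.} The measure $F_N$
always has mean $1$. So $\log(1+Px)$ is uniformly integrable under $F_N$, and
its integral is at most $P$. By Theorem \ref{Thm:Main}, $I_N(P)$ converges to
$\int\log(1+Px)\,\mu(\mathrm dx)$, where $\mu$ is the limit law. This settles
the case $t=\infty$.

For $t<\infty$, put $\eta=-\psi(-P)=\int\frac{Px}{1+Px}\,\mu(\mathrm dx)$,
which lies in $(0,1)$. Equation \eqref{Eq:Psi} extends to all $z<0$ by
analyticity and becomes \eqref{Eq:Eta}. The solution is unique because the two
sides of \eqref{Eq:Eta} are monotone in opposite directions. At fixed $t$,
\[
\mathrm dI_\infty=\eta\dif\log P
=\Big(t\eta-1+\frac1{1-\eta}+\frac1{1-c\eta}\Big)\dif\eta .
\]
Integrating from $\eta=0$ gives \eqref{Eq:MI}. When $t$ also varies,
\eqref{Eq:MI} and \eqref{Eq:Eta} give
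$\mathrm dI_\infty=\frac12\eta^2\dif t+\eta\,(\mathrm d\log P-\eta\dif t)$,
which proves the last claim. \qed

\medskip\noindent\textit{Proof of Theorem \ref{Thm:Block}.} Use the block
positions as colors and put $a_j=b_j^{1/2}x_j$. The moments of $H_NH_N^*/N$ are
fixed linear combinations of the quantities $m(W)$. By \eqref{Eq:L2}, it
suffices to prove that
\begin{equation}\label{Eq:Free}
\mathcal M(W;t,1)=\varphi\big(a_{j^+(1)}a_{j^-(1)}^*\cdots
a_{j^+(p)}a_{j^-(p)}^*\big).
\end{equation}

Fix an admissible $\sigma_0=\sigma$. By (F1), the saturated chains starting at
$\sigma$ are $\sigma_m=\sigma\chi_m$, where
$0_p=\chi_0\lessdot\cdots\lessdot\chi_r=\chi\le K\sigma$. Since
$j^+\circ\sigma_m=j^-\circ\chi_m$, such a chain is admissible if and only if
$j^-$ is constant on the blocks of $\chi$. By (F3) and shuffling, the number of
saturated chains from $0_p$ to $\chi$ is
$r!\prod_{V\in\chi}|V|^{|V|-1}/|V|!$. Their total weight in
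\eqref{Eq:ChainSum} is thus $\prod_{V\in\chi}(t|V|)^{|V|-1}/|V|!$, a product of
free cumulants of $\y_t$. Therefore
\[
\mathcal M(W;t,1)=\sum_{\sigma\text{ admissible}}
\varphi_{K\sigma}\big[b_{j^-(1)},\ldots,b_{j^-(p)}\big].
\]

On the other hand, by traciality and (F4), the right side of \eqref{Eq:Free}
equals
\[
\sum_{\sigma\text{ admissible}}\varphi_{K\sigma}[d_1,\ldots,d_p],\qquad
d_i=b_{j^-(i)}^{1/2}\,b_{j^+(\tau i)}^{1/2}.
\]
In a block of $K\sigma$, the index $i$ is followed cyclically by
$i'=\sigma^{-1}\tau i$, and admissibility gives $j^-(i')=j^+(\tau i)$. So the
second square root in $d_i$ and the first one in $d_{i'}$ combine to
$b_{j^-(i')}$. The two sums agree. \qed

\medskip\noindent\textit{Proof of Proposition \ref{Prop:Unequal}.} Transposing
$A$ if necessary, assume that $\alpha_R>\alpha_T$. Steps 1 and 2 of Appendix B
apply with one color, and with $\gamma^2u_g^{\alpha_R}v_h^{\alpha_T}$ in place
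of $(\Lambda u_gv_h)^\alpha$. Comparing with continuous uniform variables as in
Lemma \ref{Lem:Pair}, each matched pair now costs
\[
\E\exp(-c_0\gamma^2u^{\alpha_R}v^{\alpha_T})
\le C\gamma^{-2/\alpha_R}\int_0^1v^{-\alpha_T/\alpha_R}\dif v
\le C\gamma^{-2/\alpha_R}.
\]
Put $\tilde t_N=N\gamma^{-2/\alpha_R}$. A pattern contributes at most
$C\tilde t_N^{\,r'}N^{r-r'}$. If $\tilde t_N\to0$, only the patterns with
$r=r'=0$ remain, and for them $Q=0$. By Lemma \ref{Lem:Tree},
$\E m_p^n\to|NC(p)|^n$ for $n=1,2$. Hence $F_N\Rightarrow\MP_1$.

Suppose instead that $\tilde t_N$ has a limit in $(0,\infty)$ along a
subsequence. The same bound shows that $\E m_3$ stays bounded, so convergence
to $\MP_1$ would imply $\E m_2\to2$. However,
\[
\E m_2=2-\frac1N+\frac1{N^3}\sum_{k\ne k',\ l\ne l'}
\exp\Big(-2\gamma^2\big(1-\rho_R(\tfrac{k-k'}N)\big)
\big(1-\rho_T(\tfrac{l-l'}N)\big)\Big),
\]
and the terms with $|k-k'|=1$ keep the last term bounded away from $0$.

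Finally, suppose that $\tilde t_N\to\infty$ along a subsequence. Then
$\E|A_{k+1,l}-A_{k,l}|^2\le C\gamma^2N^{-\alpha_R}\to0$. Replacing each even
row of $A$ by the preceding row gives a matrix $A'$ of rank at most
$\lceil N/2\rceil$ with $\E\Tr(A-A')(A-A')^*=o(N^2)$. By \eqref{Eq:Mirsky},
$F_N$ asymptotically gives mass at least $1/2$ to every neighborhood of $0$.
This excludes convergence to $\MP_1$. \qed

\end{document}
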